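\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\score}{\mathsf{sc}}

\title{Minimax Regret for Contextual Bandits with\\ Comparisons to Past Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many interactive systems deliver one item per round and can only ask whether it is better than an item delivered earlier. A noisy comparison says little about the size of a large utility gap, and the known regret bounds for this protocol grow exponentially with the utility range $B$. We first show that, when the available items change over time, comparing with a fixed or a recent item forces linear regret for exponentially many rounds. We then give an algorithm that draws its references from a sparse set of past items spread across the utility scale. For adversarial menus and general utility classes, its leading regret term is the eluder-dimension bound known for numerical rewards, and all remaining terms are polynomial in $B$. For $d$-dimensional linear utilities under the Bradley--Terry model, we prove that the minimax regret is $\widetilde\Theta(d\sqrt T+B^2)$ whenever $T\ge\max\{B^3,d^{18}\}$. The quadratic term, which is absent under numerical rewards, is unavoidable already in dimension two.
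\end{abstract}

\section{Introduction}

People often find it easier to compare two experiences than to score one. Pairwise feedback is therefore widely used in recommendation, search and reward modeling \citep{yue2012,christiano2017}. Its standard online model is the contextual dueling bandit \citep{saha2021}. In every round the learner receives a menu, presents two of its items, and observes a noisy indication of which has the larger utility.

Presenting two items at once is often impossible. A user watches one film or takes one trip, and can then compare it with something experienced before. \citet{sankagiri2025} formalized this protocol: the learner plays one item and chooses a reference from those it has already played. They obtained $\sqrt T$ regret for linear utilities and randomly drawn menus, using an initial exploration phase to make the history diverse. Other works fix the choice of reference in advance. \citet{wang2023} compare with a single baseline, \citet{xu2024} with the previous action, and \citet{li2025} with a sample from the previous policy. The last of these avoids exponential dependence on the reward range, for KL-regularized learning over a fixed finite action set. The other guarantees depend on the inverse of the smallest slope of the link function. Under the Bradley--Terry model this quantity is exponential in the utility range $B$.

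There has been much progress on this dependence in logistic bandits \citep{faury2020} and in problems with simultaneous duels \citep{di2025,chen2025}, most recently for general function classes \citep{zhang2026,benyahmed2026}. In a simultaneous duel, two nearly optimal items of the same menu have similar utilities, so their comparison is informative. Comparisons with the past lack this property, since the best item of one menu may be far better or worse than the best item of another. This leaves a basic question open. Can such comparisons replace numerical rewards when the menus are arbitrary, and at what cost?

We show that they can, at an additive cost that is polynomial in $B$ and polylogarithmic in $T$. For linear utilities our algorithm has regret
\[
\widetilde O\big(d\sqrt T+\min\{d^2B^2,\;B^2+d^{10}\}\big),
\]
and we prove that both $d\sqrt T$ and $B^2$ are necessary for $T\ge\max\{d^2,B^3\}$, up to a logarithmic factor. The upper bound extends to any class of bounded eluder dimension and to any link with positive slope near zero. We are not aware of an earlier bound for this protocol that is polynomial in $B$. We also show that fixed references, recent references and simultaneous duels all fail to attain this rate.

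\section{Model set-up}

\paragraph{Protocol.}
Let $\cA$ be a set of items. Any context is regarded as part of the item. The unknown utility $f^\star$ belongs to a known class $\cF$ of functions $\cA\to[-B,B]$, where $B\ge1$. The horizon $T\ge2$ is known. In round $t$, an adversary reveals a finite nonempty menu $\cA_t\subseteq\cA$, which may depend on the whole past. The learner plays $a_t\in\cA_t$. If $t\ge2$, it also selects a reference $b_t\in\{a_1,\dots,a_{t-1}\}$ and observes $y_t\in\{0,1\}$, with
\[
\mathbb P(y_t=1\mid\text{past},a_t,b_t)=\mu\big(\Delta(a_t,b_t)\big),\qquad \Delta(a,b):=f^\star(a)-f^\star(b).
\]
Writing $a_t^\star$ for a maximizer of $f^\star$ over $\cA_t$, the regret is
\[
\cR(T):=\sum_{t=1}^T\Delta(a_t^\star,a_t).
\]

\paragraph{Link function.}
The link $\mu$ is known, and we restrict its slope only near the origin.

\begin{assumption}\label{as:link}
The function $\mu:\mathbb R\to[0,1]$ is non-decreasing, and for some $\eta>0$ we have $\mu(y)-\mu(x)\ge3\eta(y-x)$ whenever $-31\le x\le y\le31$.
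\end{assumption}

The number $31$ only fixes the unit of utility. Any non-decreasing link whose slope is bounded below near zero satisfies the assumption once utilities are multiplied by a constant. For the Bradley--Terry link $\sigma(x)=1/(1+e^{-x})$ \citep{bradley1952}, multiplying by $30$ gives $\mu(x)=\sigma(x/30)$ and $\eta=1/500$. Links that reach $0$ and $1$ are allowed. Note that necessarily $\eta\le1/186$.

\paragraph{Complexity of the class.}
We use the eluder dimension \citep{russo2013} of the utility differences. For a pair $z=(a,b)$, write $f(z)=f(a)-f(b)$. A sequence $z_1,\dots,z_n$ is \emph{$\varepsilon$-independent} if for every $i$ there are $f,f'\in\cF$ with
\[
\sum_{j<i}\big(f(z_j)-f'(z_j)\big)^2\le\varepsilon^2\qquad\text{and}\qquad|f(z_i)-f'(z_i)|>\varepsilon .
\]
Let $D\ge1$ bound the length of all $\varepsilon$-independent sequences with $\varepsilon\ge1/T$.

\paragraph{The linear model.}
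Here $\cA$ is the Euclidean unit ball of $\mathbb R^d$, the utility is $f^\star(a)=\langle\theta,a\rangle$ with $\|\theta\|_2\le B$, and the link is $\sigma$. We denote the minimax expected regret in this model by $\cR^\star(d,B,T)$. Throughout, $\lesssim$ hides constants that depend only on $\eta$, while $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log(BT)$.

\section{Choosing the reference}

\subsection{Limits of existing protocols}

Suppose that a confidence set $\cF_t$ contains $f^\star$ and that a reference $b_t$ has been chosen. Let $(a_t,f_t)$ maximize $f(a)-f(b_t)$ over $a\in\cA_t$ and $f\in\cF_t$. Then
\begin{equation}\label{eq:optimism}
\Delta(a_t^\star,a_t)=\Delta(a_t^\star,b_t)-\Delta(a_t,b_t)\le f_t(a_t)-f_t(b_t)-\Delta(a_t,b_t).
\end{equation}
The regret is thus bounded by the estimation error on the pair being compared. This device, in which the reference also serves as the baseline of the optimistic objective, appears in \citet{xu2024} and, for policies, in \citet{li2025}. We use it as well. However, the comparison reduces that error efficiently only if $|\Delta(a_t,b_t)|$ is small. With changing menus, neither a fixed nor a recent reference ensures this.

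\begin{example}\label{ex:window}
Take the linear model with $d=2$, $B\ge2$ and $\theta\in\{(B/2,1),(B/2,-1)\}$. Fix an integer $W\ge1$. The menu is $\{(\frac12,\frac12),(\frac12,-\frac12)\}$ when $W+1$ divides $t$, and it is $\{0\}$ otherwise.
\end{example}

\begin{prop}\label{prop:window}
Suppose that a learner always takes its reference from the first $W$ rounds or from the preceding $W$ rounds. If $T\le e^{B/4}/4$, then $\E\,\cR(T)\ge\frac14\lfloor T/(W+1)\rfloor$ for one of the two parameters in Example~\ref{ex:window}.
\end{prop}

One could instead change the protocol and allow simultaneous duels, in which the learner plays and compares two items of $\cA_t$ and incurs the regret of both. The range then multiplies $\sqrt T$.

\begin{prop}\label{prop:duel}
Let $d\ge1+32\log T$ and $T\le e^{B/16}/4$. Every learner restricted to simultaneous duels has expected regret at least $B\lfloor\sqrt T\rfloor/32$ on some instance of the linear model.
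\end{prop}

The proofs are in Appendices~\ref{app:window} and~\ref{app:duel}. In both constructions, the learner has no way to compare an uncertain item with a different item of similar utility.

\subsection{Our approach: anchors across the utility scale}

We keep a set of past items, called \emph{anchors}, whose utilities are meant to be about one unit apart or more. Each item on the menu is attached to an anchor of similar utility. Two anchors cannot be compared directly, but a current item can stand in for its anchor. Once we have found an anchor close to the best item of the menu, we apply \eqref{eq:optimism} with that anchor as the reference.

An exploratory round may cost $2B$, and about $B$ anchors may be needed. To reach an additive cost of order $B^2$, we can therefore afford only logarithmically many exploratory rounds per anchor. The bookkeeping below is designed to meet this budget. For finite $\cF$, its parameters are
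\begin{gather*}
\Lambda=\eta^{-2}\log(|\cF|T),\qquad N=\lceil2\eta^{-2}\log T\rceil,\qquad M=\lceil10^4(B+\Lambda^5)\rceil,\\
g=\lceil2\sqrt{\Lambda M}\rceil,\qquad L=\lceil g/\eta\rceil,\qquad H=\lceil\sqrt{LM}\rceil.
\end{gather*}

\paragraph{Forecasts and confidence sets.}
Let $\cL_t(f)$ be the likelihood under $f$ of the outcomes observed before round $t$, and let $\rho_t(f)=\cL_t(f)/\sum_{f'}\cL_t(f')$. Define
\[
p_t(a,b):=\sum_{f\in\cF}\rho_t(f)\,\mu\big(f(a)-f(b)\big),\qquad
\cF_t:=\Big\{f\in\cF:\rho_t(f)\ge\frac1{|\cF|T}\Big\}.
\]

\paragraph{Scores.}
An item $a$ becomes an anchor in round $t$ only if $p_t(a,b)\notin[\mu(-2),\mu(2)]$ for every existing anchor $b$. We then permanently declare $a$ to be \emph{above} $b$ if $p_t(a,b)>\mu(2)$, and $b$ to be above $a$ otherwise. These declarations need not be transitive. For a set $X$ of anchors and $b\in X$, the \emph{score} $\score_X(b)$ is the number of members of $X$ that $b$ is declared above.

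\paragraph{Batches and audits.}
Anchors are grouped, in order of creation, into batches of size $H$. When a batch $X$ is full, its members receive positions $1,\dots,H$ in non-decreasing order of $\score_X$. The \emph{jury} of the anchor at position $i\le H-2L$ consists of the anchors at positions $i+L+1,\dots,i+2L$. An anchor with a jury has an \emph{audit record}, which stores outcomes of comparisons between items attached to it and its jurors. A record is complete when it holds $N$ outcomes. An anchor is \emph{flagged} if its audit record is complete and has average greater than $\mu(4)$.

\paragraph{Pair records and suspects.}
Each ordered pair $(b,b')$ of anchors, possibly equal, also has a record. It stores up to $N$ outcomes of comparisons between items attached to $b$ and the reference $b'$. Its average, once it is complete, is denoted by $w(b,b')$. Given a candidate $a^\circ$ for the best item of round $t$, the set $\cS_t$ of \emph{suspects} consists of
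\begin{itemize}
\item the anchors in the batch that is not yet full;
\item the flagged anchors;
\item in each full batch, the $4L$ anchors with the highest positions among those satisfying $p_t(a^\circ,b)\ge\mu(-7)$, or all such anchors if there are fewer.
\end{itemize}
We will show that if $a^\circ$ is a poor item, then the forecast is wrong on its comparison with some suspect. Algorithm~\ref{alg} gives the full procedure. Choices left open there are made by a fixed deterministic rule.

\begin{algorithm}[t]
\caption{Optimism with anchors.}\label{alg}
In round $1$, play any item and make it an anchor. In each later round, execute the first rule that applies.
\begin{description}
\item[Rule 1 (new anchor).] Suppose some $a\in\cA_t$ has $p_t(a,b)\notin[\mu(-2),\mu(2)]$ for every anchor $b$. Play $a$ and make it an anchor. Let $X$ be the set of anchors, including $a$. With probability $1/2$, draw the reference uniformly from $X\setminus\{a\}$. Otherwise draw it uniformly from $\{b\in X\setminus\{a\}:|\score_X(b)-\score_X(a)|\le2g\}$, or from $X\setminus\{a\}$ if that set is empty.

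If this rule does not apply, attach each $a\in\cA_t$ to an anchor $b(a)$ with $p_t(a,b(a))\in[\mu(-2),\mu(2)]$.

\item[Rule 2 (attachment).] If $|f(a)-f(b(a))|>4$ for some $a\in\cA_t$ and $f\in\cF_t$, play $a$ with reference $b(a)$.

\item[Rule 3 (audit).] If $b(a)$ has an incomplete audit record for some $a\in\cA_t$, play $a$ with a uniformly random juror of $b(a)$ as reference. Add the outcome to that record.

\item[Rule 4 (transitivity).] For $a,a'\in\cA_t$, write $a\prec a'$ if $p_t(a,b(a'))<\mu(-7)$. If $a\prec a'\prec a''$ but $a\not\prec a''$, choose the item and the reference uniformly among the pairs $(a,b(a'))$, $(a',b(a''))$ and $(a,b(a''))$.

If this rule does not apply, $\prec$ is a strict partial order. Let $a^\circ$ be a maximal item and put $b^\circ=b(a^\circ)$.

\item[Rule 5 (pair records).] If the record of $(b^\circ,b(a))$ is incomplete for some $a\in\cA_t$, play $a^\circ$. With probability $1/2$, use the reference $b(a)$ and add the outcome to that record. Otherwise draw the reference uniformly from $\cS_t$.

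\item[Rule 6 (correction).] If $w(b^\circ,b(a))<\mu(-17)$ for some $a\in\cA_t$, play $a^\circ$ with reference $b(a)$.

\item[Rule 7 (optimism).] Let $\cA_t'=\{a\in\cA_t:w(b^\circ,b(a))\le\mu(13)\}$, or $\{a^\circ\}$ if this set is empty. Use the reference $b^\circ$ and play
\[
a_t\in\mathop{\arg\max}_{a\in\cA_t'}\ \max_{f\in\cF_t}\big\{f(a)-f(b^\circ)\big\}.
\]
\end{description}
\end{algorithm}

\section{Theoretical results}

Our main guarantee applies to an arbitrary finite class. It is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:link}, for every $f^\star\in\cF$ and every adversary, Algorithm~\ref{alg} satisfies
\[
\E\,\cR(T)\lesssim\sqrt{D\Lambda T}+BD\Lambda+\min\{\Lambda^2B^2,\;B^2+\Lambda^{10}\}\log T.
\]
\end{theorem}

The first term has the form obtained by \citet{russo2013} for numerical rewards with unit noise. No term depends on the slope of the link away from the origin. Discretizing the parameter ball gives the following result, proved in Appendix~\ref{app:linear}.

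\begin{corollary}\label{cor:linear}
In the linear model,
$\cR^\star(d,B,T)=\widetilde O\big(d\sqrt T+\min\{d^2B^2,\;B^2+d^{10}\}\big)$.
\end{corollary}

The next theorem, proved in Appendix~\ref{app:lower}, shows that the terms $d\sqrt T$ and $B^2$ are both needed.

\begin{theorem}\label{thm:lower}
If $T\ge d^2$, then $\cR^\star(d,B,T)\ge d\sqrt T/4$. If $d\ge2$, then
\[
\cR^\star(d,B,T)\ge\frac B{32}\left\lfloor\min\Big\{T^{1/3},\frac{B}{8\log(4T)}\Big\}\right\rfloor .
\]
Both bounds hold with menus fixed in advance, and the second uses at most two items per menu.
\end{theorem}

If $B<8\log(4T)$, then $B^2\lesssim\sqrt T$. Combining the two results therefore gives
\begin{equation}\label{eq:minimax}
\cR^\star(d,B,T)=\widetilde\Theta\big(d\sqrt T+B^2\big)\qquad\text{for }d\ge2\text{ and }T\ge\max\{B^3,d^{18}\}.
\end{equation}
They also give $\cR^\star(d,B,T)=\widetilde\Theta(d\sqrt T)$ for all $T\ge d^2B^4$.

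\begin{remark}
Take $B=T^{1/4}$ and $d=\lceil1+32\log T\rceil$, with $T$ large. A fixed or previous reference then incurs regret $\Omega(T)$ by Proposition~\ref{prop:window}. Simultaneous duels incur $\Omega(T^{3/4})$ by Proposition~\ref{prop:duel}. Algorithm~\ref{alg} incurs $\widetilde O(\sqrt T)$. This is a worst-case counterpart of the advantage over simultaneous duels that \citet{sankagiri2025} observed in simulations.
\end{remark}

\begin{remark}
With numerical rewards and unit noise, the analysis of \citet{russo2013} gives $\widetilde O(d\sqrt T+dB)$. For $d=2$ and $B=T^{1/3}$ this is $\widetilde O(\sqrt T)$, whereas \eqref{eq:minimax} is $\widetilde\Theta(T^{2/3})$. Comparisons with the past are thus strictly weaker than rewards at intermediate horizons.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Step 1: bounding forecast and estimation errors}

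Call a pair $(a,b)$ \emph{misjudged} in round $t$ if $|p_t(a,b)-\mu(\Delta(a,b))|\ge3\eta$. By Assumption~\ref{as:link}, if $(a,b)$ is not misjudged and $|k|\le30$, then
\begin{equation}\label{eq:judge}
p_t(a,b)\le\mu(k)\ \Longrightarrow\ \Delta(a,b)<k+1,\qquad
p_t(a,b)\ge\mu(k)\ \Longrightarrow\ \Delta(a,b)>k-1.
\end{equation}
For $t\ge2$, let $\pi_t$ be the probability, given the past and $\cA_t$, that $(a_t,b_t)$ is misjudged. Write $z_t=(a_t,b_t)$ and let $\cU=\{t\ge2:|f^\star(z_t)|\le30\}$. The following lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
With probability at least $1-5/T$, all of the following hold.
\begin{enumerate}
\item[(a)] $f^\star\in\cF_t$ for every $t$.
\item[(b)] $\sum_t\pi_t\le\Lambda$.
\item[(c)] $\sum_{s\in\cU,\,s<t}\min\{1,(f(z_s)-f^\star(z_s))^2\}\le\Lambda$ for every $t$ and every $f\in\cF_t$.
\item[(d)] The average of every complete record is within $\eta$ of the average of the conditional means of its outcomes. For an audit, the conditional mean is taken before the juror is drawn.
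\end{enumerate}
\end{lemma}

We work on this event until expectations are taken in Step 4. By part (a), whenever Rules 1 and 2 do not apply,
\begin{equation}\label{eq:attach}
|\Delta(a,b(a))|\le4\qquad\text{for all }a\in\cA_t.
\end{equation}
In particular, every item that contributes to a record on behalf of an anchor is within $4$ of that anchor in utility. Whenever Rules 1--4 do not apply, maximality of $a^\circ$ gives
\begin{equation}\label{eq:leader}
p_t(a^\circ,b(a))\ge\mu(-7)\qquad\text{for all }a\in\cA_t.
\end{equation}

Define $e_t=\max_{f\in\cF_t}|f(z_t)-f^\star(z_t)|$. Part (c) yields a truncated version of the counting argument of \citet{russo2013}, proved in Appendix~\ref{app:eluder}.

\begin{lemma}\label{lem:eluder}
We have $|\{t\in\cU:e_t>1\}|\le2D\Lambda$ and $\sum_{t\in\cU}\min\{1,e_t\}\le3\sqrt{D\Lambda T}$.
\end{lemma}

\subsection{Step 2: counting the anchors}

Let $\cB$ consist of the first $M$ anchors, or of all anchors if fewer are created, and put $m=|\cB|$. Call a pair in $\cB$ \emph{wrong} if $b'$ is declared above $b$ although $\Delta(b',b)<1$. By \eqref{eq:judge}, a wrong pair is misjudged in the round in which its later member is created. Rule 1 compares that pair in that round with probability at least $1/(2m)$. Lemma~\ref{lem:conc}(b) therefore gives
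\begin{equation}\label{eq:wrong}
\text{number of wrong pairs}\le2m\Lambda .
\end{equation}
Call an anchor in $\cB$ \emph{reliable} if it belongs to at most $g$ wrong pairs. Since $4m\Lambda\le g^2$, at most $g$ anchors are unreliable.

Ranking by the number of wins is a familiar way to approximate an order from faulty comparisons \citep{coppersmith2006,braverman2008}. We need the following form of this fact, proved in Appendix~\ref{app:score}.

\begin{lemma}\label{lem:score}
For every $X\subseteq\cB$, the following hold.
\begin{enumerate}
\item[(a)] At most $\ell+3g+1$ members of $X$ have their score $\score_X$ in any given interval of length $\ell$.
\item[(b)] If $b,b'\in X$ are reliable and $\score_X(b')>\score_X(b)+2g$, then $\Delta(b',b)\ge1$.
\end{enumerate}
\end{lemma}

Partition $\cB$ into cells according to the value of $\lfloor f^\star(b)\rfloor$. There are at most $4B$ cells, and any two anchors in one cell form a wrong pair. By convexity there are at least $\frac m2(\frac m{4B}-1)$ such pairs. Comparing with \eqref{eq:wrong} gives $m\le20\Lambda B$.

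For a second bound, consider a reliable anchor $a$ whose cell contains an earlier reliable anchor $b$. Let $X$ be the set of anchors just after $a$ is created. Lemma~\ref{lem:score}(b) gives $|\score_X(a)-\score_X(b)|\le2g$. By Lemma~\ref{lem:score}(a), at most $7g$ members of $X\setminus\{a\}$ have scores within $2g$ of $\score_X(a)$. Hence Rule 1 compares the misjudged pair $(a,b)$ with probability at least $1/(14g)$. By Lemma~\ref{lem:conc}(b), there are at most $14g\Lambda$ such anchors $a$. Adding the unreliable anchors and the first reliable anchor of each cell, we obtain
\[
m\le14g\Lambda+g+4B\le45\Lambda^{3/2}\sqrt M+4B<M.
\]
Here we used $g\le3\sqrt{\Lambda M}$ and $M\ge10^4(B+\Lambda^3)$. Thus $\cB$ contains every anchor that is ever created, and
\begin{equation}\label{eq:m}
m\le\overline m:=\min\{20\Lambda B,\;M\}.
\end{equation}

\subsection{Step 3: detecting a poor candidate}

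We now show that there are few suspects, and that one of them is misjudged whenever $a^\circ$ has large regret.

Suppose that $b,b'$ lie in a full batch $X$, with $b'$ at least $L$ positions higher than $b$. Lemma~\ref{lem:score}(a) implies $\score_X(b')-\score_X(b)\ge L-3g>2g$. By Lemma~\ref{lem:score}(b),
\begin{equation}\label{eq:position}
\Delta(b',b)\ge1\qquad\text{if both of these anchors are reliable.}
\end{equation}

Next consider an anchor $b$ with a complete audit record. At most a fraction $g/L\le\eta$ of its jurors are unreliable. If $b$ is reliable, then \eqref{eq:attach} and \eqref{eq:position} show that every audit outcome has conditional mean at most $\mu(3)+\eta$. By Lemma~\ref{lem:conc}(d), the record has average at most $\mu(3)+2\eta<\mu(4)$. Hence only unreliable anchors are flagged, and
\[
|\cS_t|\le H+g+4LM/H\lesssim\sqrt{gM}\lesssim\Lambda^{1/4}M^{3/4}.
\]
Since $\Lambda^5\le M$ and $|\cS_t|\le m$, it follows that
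\begin{equation}\label{eq:suspects}
\Lambda|\cS_t|\lesssim\min\{\Lambda^2B,\;M\}.
\end{equation}

If instead every reliable juror $c$ of $b$ has $\Delta(b,c)>9$, then every audit outcome has conditional mean at least $(1-\eta)\mu(5)$. The record then has average at least $\mu(5)-2\eta>\mu(4)$. Therefore
\begin{equation}\label{eq:witness}
\text{an unflagged anchor $b$ with a complete audit has a reliable juror $c$ with }\Delta(b,c)\le9.
\end{equation}

Now take a round of Rule 5 with $\Delta(a_t^\star,a^\circ)>21$, and put $b=b(a_t^\star)$. By \eqref{eq:attach} and \eqref{eq:leader}, we have $\Delta(b,a^\circ)>17$ and $p_t(a^\circ,b)\ge\mu(-7)$. There are two cases.
\begin{itemize}
\item If $b\in\cS_t$, then $(a^\circ,b)$ is misjudged by \eqref{eq:judge}.
\item If $b\notin\cS_t$, then $b$ is unflagged and has some position $i$ in a full batch. That batch contains $4L$ suspects $c'$ with positions greater than $i$ and with $p_t(a^\circ,c')\ge\mu(-7)$. In particular $b$ has a jury, and its audit is complete because Rule 3 did not apply. By \eqref{eq:witness}, some reliable anchor $c$ at position at most $i+2L$ satisfies $\Delta(c,a^\circ)>8$. The highest $L$ of the $4L$ suspects have positions greater than $i+3L$. Since $L>g$, one of them, say $c'$, is reliable. Then \eqref{eq:position} gives $\Delta(c',a^\circ)>8$, so $(a^\circ,c')$ is misjudged by \eqref{eq:judge}.
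\end{itemize}
In both cases $\pi_t\ge1/(2|\cS_t|)$. Together with Lemma~\ref{lem:conc}(b) and \eqref{eq:suspects}, this gives
\begin{equation}\label{eq:poor}
\big|\{\text{rounds of Rule 5 with regret greater than }21\}\big|\lesssim\min\{\Lambda^2B,\;M\}.
\end{equation}

\subsection{Step 4: summing over the rules}

\paragraph{Rules 1--4.}
Round $1$ and Rule 1 account for $m$ rounds, and Rule 3 for at most $mN$.

Rule 2 is deterministic, so it compares a misjudged pair at most $\Lambda$ times. In its other rounds, \eqref{eq:judge} gives $|f^\star(z_t)|<3$, while some $f\in\cF_t$ has $|f(z_t)|>4$. These rounds lie in $\cU$ and have $e_t>1$. By Lemma~\ref{lem:eluder}, there are at most $2D\Lambda$ of them.

In a round of Rule 4, one of the three pairs is misjudged. Otherwise \eqref{eq:judge} and \eqref{eq:attach} would give
\[
-8<\Delta(a,b(a''))=\Delta(a,b(a'))+\Delta(b(a'),a')+\Delta(a',b(a''))<-6+4-6=-8.
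\]
Hence $\pi_t\ge1/3$, and there are at most $3\Lambda$ such rounds.

\paragraph{Rules 6 and 7.}
By \eqref{eq:attach} and Lemma~\ref{lem:conc}(d), every complete pair record satisfies
\[
\mu(\Delta(b,b')-4)-\eta\le w(b,b')\le\mu(\Delta(b,b')+4)+\eta .
\]
Consequently, for $|k|\le30$,
\begin{equation}\label{eq:record}
w(b,b')\le\mu(k)\ \Longrightarrow\ \Delta(b,b')<k+5,\qquad
w(b,b')\ge\mu(k)\ \Longrightarrow\ \Delta(b,b')>k-5.
\end{equation}
In a round of Rule 6, this gives $\Delta(b^\circ,b(a))<-12$ and hence $\Delta(a^\circ,b(a))<-8$. By \eqref{eq:judge} and \eqref{eq:leader}, the compared pair is misjudged. Rule 6 is therefore used at most $\Lambda$ times.

Consider a round of Rule 7. If $w(b^\circ,b(a))>\mu(13)$, then \eqref{eq:record} gives $\Delta(b^\circ,b(a))>8$, so $\Delta(a^\circ,a)>0$ by \eqref{eq:attach}. Such an item is not optimal, and hence $a_t^\star\in\cA_t'$. Every $a\in\cA_t'$ has $\mu(-17)\le w(b^\circ,b(a))\le\mu(13)$. By \eqref{eq:record} and \eqref{eq:attach}, this implies $|\Delta(a,b^\circ)|<26$. Thus $t\in\cU$, and the regret of the round is at most $52$. By \eqref{eq:optimism}, applied to the menu $\cA_t'$, it is also at most $e_t$. Lemma~\ref{lem:eluder} bounds the total regret of Rule 7 by $156\sqrt{D\Lambda T}$.

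\paragraph{Rule 5.}
Each round of this rule adds an outcome to a pair record with conditional probability $1/2$. These records hold at most $\overline m^2N$ outcomes on the event of Lemma~\ref{lem:conc}, and at most $T$ outcomes in any case. The expected number of rounds of Rule 5 is therefore at most $2\overline m^2N+10$. Each costs at most $21$, apart from those counted in \eqref{eq:poor}.

\paragraph{Conclusion.}
No round costs more than $2B$, so the complement of the event of Lemma~\ref{lem:conc} contributes at most $10B$ to the expected regret. Collecting the bounds above, we find
\[
\E\,\cR(T)\lesssim\sqrt{D\Lambda T}+B\big(D\Lambda+\overline mN+\min\{\Lambda^2B,M\}\big)+\overline m^2N .
\]
Finally, substitute \eqref{eq:m} and use $N\lesssim\log T$, $B\le M$ and $M^2\lesssim B^2+\Lambda^{10}$. This proves Theorem~\ref{thm:main}.

\section{Discussion}

We have shown that one comparison with a well-chosen past item is enough to recover the leading regret term of numerical rewards, even against adversarial menus. In the linear model, the remaining cost is of order $B^2$ in the range covered by \eqref{eq:minimax}. The lower bound explains this order: the learner may have to play about $B$ poor items, each costing about $B$, to obtain references across the utility scale.

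Three questions remain. First, for $T\ll B^3$ our lower bound is of order $BT^{1/3}$, and we have not proved a matching upper bound. Second, we made no attempt to optimize the term $d^{10}$, which is responsible for the condition $T\ge d^{18}$ in \eqref{eq:minimax}. Third, our guarantees are statistical, and the algorithm as written enumerates a discretization of the class. In the linear model the likelihood is log-concave, which offers a possible route to a polynomial-time implementation.

\appendix

\section{Proof of Proposition~\ref{prop:window}}\label{app:window}

In a round divisible by $W+1$, every permitted reference is the item $0$. In every other round, the played item is $0$. Hence each comparison involves $0$. A nonzero item has utility at least $B/4-1/2$, so it beats $0$ with probability at least $1-2e^{-B/4}$ under both parameters. Coupling the two interactions round by round bounds their total variation distance by $2Te^{-B/4}\le1/2$.

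Now draw the parameter uniformly. In every round divisible by $W+1$, the learner picks the worse item with probability at least $1/4$. The gap between the two items is $1$, which gives the claim.

\section{Proof of Proposition~\ref{prop:duel}}\label{app:duel}

Let $n=\lfloor\sqrt T\rfloor$, and draw $u_1,\dots,u_n$ independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. For $j\ne k$, Hoeffding's inequality gives $\mathbb P(\langle u_j,u_k\rangle>1/4)\le e^{-(d-1)/32}\le1/T$. There are fewer than $T$ pairs, so we can fix vectors with $\langle u_j,u_k\rangle\le1/4$ for all $j\neq k$. Define
\[
x_k=\tfrac12(u_k,-\tfrac12),\qquad\theta_0=\tfrac B2(0,1),\qquad\theta_k=\tfrac B2(u_k,1).
\]
Use $n$ blocks of $n$ rounds, with menu $\{0,x_k\}$ in block $k$. We have
\[
\langle\theta_0,x_k\rangle=-B/8,\qquad\langle\theta_k,x_k\rangle=B/8,\qquad\langle\theta_k,x_j\rangle\le-B/16\quad(j\ne k).
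\]
For $j\ne k$, the item $x_j$ beats $0$ with probability at most $e^{-B/16}\le1/(4T)$ under both $\theta_0$ and $\theta_k$. A duel between identical items has the same law under all parameters. Lemma~\ref{lem:blocks}, with $\ell=n$ and $c_0=c_1=B/8$, gives the lower bound $nB/32$.

\section{Proof of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$. Parts (b) and (c) follow the usual square-root likelihood argument \citep{zhang2006,foster2021}. Note that $\cL_t(f^\star)>0$ almost surely.

\paragraph{Part (a).}
The process
\[
\frac1{|\cF|\rho_t(f^\star)}=\frac1{|\cF|}\sum_{f\in\cF}\frac{\cL_t(f)}{\cL_t(f^\star)}
\]
is a nonnegative supermartingale starting at $1$. It exceeds $T$ with probability at most $1/T$.

\paragraph{Part (b).}
Put $q_s^\star=\mu(f^\star(z_s))$, and let $q_s\in[0,1]$ be any prediction determined by the past and $z_s$. Let $R_s$ be the ratio of the probabilities that $q_s$ and $q_s^\star$ assign to $y_s$. The standard inequality between Hellinger affinity and total variation gives
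\begin{equation}\label{eq:affinity}
\E\big[\sqrt{R_s}\mid\text{past},z_s\big]=\sqrt{q_sq_s^\star}+\sqrt{(1-q_s)(1-q_s^\star)}\le1-\tfrac12(q_s-q_s^\star)^2 .
\end{equation}
Take $q_s=p_s(z_s)$, and write $\E_s$ for expectation given the past and $\cA_s$. By \eqref{eq:affinity}, the process
\[
\prod_{s<t}\sqrt{R_s}\,\exp\big(\tfrac12\E_s(q_s-q_s^\star)^2\big)
\]
is a supermartingale. The forecast probabilities telescope, so $\prod_{s<t}R_s=1/(|\cF|\rho_t(f^\star))\ge1/|\cF|$. With probability at least $1-1/T$, it follows that
\[
9\eta^2\sum_s\pi_s\le\sum_s\E_s(q_s-q_s^\star)^2\le2\log T+\log|\cF|.
\]

\paragraph{Part (c).}
Fix $f$ and take $q_s=\mu(f(z_s))$. By \eqref{eq:affinity}, the process $\prod_{s<t}\sqrt{R_s}\exp(\frac12(q_s-q_s^\star)^2)$ is a supermartingale. A union bound shows that, with probability at least $1-1/T$, for all $f$ and $t$,
\[
\sum_{s<t}\big(\mu(f(z_s))-q_s^\star\big)^2\le2\log(|\cF|T)+\log\frac{\rho_t(f^\star)}{\rho_t(f)}.
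\]
For $f\in\cF_t$, the right side is at most $3\log(|\cF|T)$. For $s\in\cU$, Assumption~\ref{as:link} bounds the summand below by $9\eta^2\min\{1,(f(z_s)-f^\star(z_s))^2\}$. This proves (c).

\paragraph{Part (d).}
Index the anchors by order of creation, so that there are at most $T+T^2\le2T^2$ possible records. Fix one of them, and let $I_s$ indicate that round $s$ adds an outcome to it. This indicator is determined before $y_s$ is drawn and, for an audit, before the juror is drawn. Let $\bar q_s$ be the conditional mean of $y_s$ at that moment. By Hoeffding's lemma,
\[
\exp\Big(\pm4\eta\sum_{s<t}I_s(y_s-\bar q_s)-2\eta^2\sum_{s<t}I_s\Big)
\]
is a supermartingale for either sign. If the record is completed with a deviation greater than $\eta$, one of these processes exceeds $e^{2\eta^2N}\ge T^4$. Over all records, this has probability at most $4/T^2\le2/T$. The four failure probabilities sum to at most $5/T$.

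\subsection{Proof of Lemma~\ref{lem:eluder}}\label{app:eluder}

Fix $\varepsilon\in[1/T,1]$ and start with $\lfloor\Lambda/\varepsilon^2\rfloor+1$ empty lists. Process the rounds $t\in\cU$ with $e_t>\varepsilon$ in increasing order, and let $f_t\in\cF_t$ attain $e_t$. By Lemma~\ref{lem:conc}(c), some list $J$ satisfies
\[
\sum_{s\in J}\min\{1,(f_t(z_s)-f^\star(z_s))^2\}<\varepsilon^2 .
\]
Append $t$ to this list. Since $\varepsilon\le1$, no summand above is truncated. Each list therefore remains $\varepsilon$-independent and has length at most $D$. Hence
\[
|\{t\in\cU:e_t>\varepsilon\}|\le2D\Lambda/\varepsilon^2 .
\]
Taking $\varepsilon=1$ gives the first claim. The second is immediate if $D\Lambda\ge T$. Otherwise put $\varepsilon_0=\sqrt{D\Lambda/T}\in[1/T,1]$, and obtain
\[
\sum_{t\in\cU}\min\{1,e_t\}\le\varepsilon_0T+\int_{\varepsilon_0}^1\frac{2D\Lambda}{\varepsilon^2}\,\mathrm d\varepsilon\le3\sqrt{D\Lambda T}.
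\]

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

Sort $X$ by increasing true utility, breaking ties arbitrarily, and let $k(b)\in\{0,\dots,|X|-1\}$ be the rank of $b$. A pair whose declaration disagrees with this order is wrong. Hence $|\score_X(b)-k(b)|\le g$ for every reliable $b$. The ranks are distinct integers, so at most $\ell+2g+1$ reliable anchors have scores in an interval of length $\ell$. Adding the unreliable anchors, of which there are at most $g$, proves (a).

For (b), suppose that $\Delta(b',b)<1$. The difference $\score_X(b')-\score_X(b)$ is at most the number of $c\in X$ such that $b'$ is declared above $c$ and $b$ is not. If $c=b$, then $\{b,b'\}$ is wrong. Otherwise $c$ is declared above $b$. In that case one of $\{b,c\}$ and $\{c,b'\}$ is wrong, since we would otherwise have $\Delta(b',b)\ge2$. Distinct choices of $c$ give distinct wrong pairs containing $b$ or $b'$. Both anchors are reliable, so there are at most $2g$ such pairs. Thus $\score_X(b')\le\score_X(b)+2g$, which proves (b).

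\section{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

Let $\varepsilon=1/(BT^2)$, and take an $\varepsilon$-net of the parameter ball with at most $(3B/\varepsilon)^d$ points. Run Algorithm~\ref{alg} on the corresponding class, with utilities multiplied by $30$. Then $\Lambda\lesssim d\log(BT)$. Linear functions on $\mathbb R^d$ with parameter norm at most $S$ and input norm at most $G$ have $\epsilon$-eluder dimension $O(d\log(2+SG/\epsilon))$ \citep{russo2013}. Applying this to the inputs $a-b$ gives $D\lesssim d\log(BT)$. Since $d^2B\le\min\{d^2B^2,B^2+d^4\}$, Theorem~\ref{thm:main} gives the claim for parameters in the net.

For a general $\theta$, choose a net point $\theta'$ within distance $\varepsilon$. Run the same learner and the same adversary strategy under both parameters. Since $\sigma$ is $1/4$-Lipschitz, the two interactions can be coupled to agree except with probability $T\varepsilon/2$. On a common transcript, the two regrets differ by at most $2T\varepsilon$. The expected regrets therefore differ by at most $2T\varepsilon+BT^2\varepsilon\le2$.

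\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The term $d\sqrt T$.}
We use the standard hypercube construction. Let $\varepsilon=1/(2\sqrt T)$, let every menu be $\{\pm d^{-1/2}\}^d$, and draw $\theta$ uniformly from $\{\pm\varepsilon\sqrt d\}^d$. Then $\|\theta\|_2=\varepsilon d\le B$. Each coordinate in which the signs of $a_t$ and $\theta$ differ contributes $2\varepsilon$ to the regret.

Flipping one coordinate of $\theta$ changes any utility difference by at most $4\varepsilon$. The KL divergence between Bernoulli laws with means $\sigma(x)$ and $\sigma(y)$ is at most $(x-y)^2/8$. The two interactions thus have KL divergence at most $2T\varepsilon^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every coordinate is therefore wrong with probability at least $1/4$ in every round, and the expected regret is at least $dT\varepsilon/2=d\sqrt T/4$.

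\paragraph{The dependence on $B$.}
Let $n=\lfloor\min\{T^{1/3},B/(8\log(4T))\}\rfloor$. We may assume that $n\ge1$ and $d=2$. Put $\gamma=B/(4n)$, and for $1\le k\le n$ define
\[
x_0=(0,1),\qquad x_k=\Big(\frac k{2n},0\Big),\qquad
\theta_0=\Big(\frac B2,\frac B2\Big),\qquad\theta_k=\Big(\frac B2,\big(k-\tfrac12\big)\gamma\Big).
\]
All items lie in the unit ball, and all parameters have norm at most $B$. Use $n$ blocks of $n^2$ rounds, with menu $\{x_0,x_k\}$ in block $k$.

For $k\ge1$, the item $x_k$ has utility $k\gamma\le B/4$ under every one of these parameters. Under $\theta_0$, playing it costs at least $B/4$. Under $\theta_k$, playing $x_0$ in block $k$ costs $\gamma/2$.

Up to the end of block $k$, as long as $x_k$ has not been played, every comparison involves only $x_0,\dots,x_{k-1}$. A comparison within $\{x_1,\dots,x_{k-1}\}$, or of $x_0$ with itself, has the same law under $\theta_0$ and $\theta_k$. For $1\le j<k$, the item $x_0$ beats $x_j$ with probability at least $1-e^{-\gamma/2}\ge1-1/(4T)$ under both parameters. Lemma~\ref{lem:blocks} therefore applies with $\ell=n^2$, $c_0=B/4$ and $c_1=\gamma/2$. It gives expected regret at least
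\[
\min\{nB/8,\;n^2\gamma/8\}=nB/32 .
\]

\section{A technical lemma}

The following lemma applies both to our protocol and to simultaneous duels. It expresses the trade-off behind lower bounds for apple tasting \citep{helmbold2000}.

\begin{lemma}\label{lem:blocks}
Let $x_0,\dots,x_n$ be distinct items, and let $n\ell\le T$. The menu is $\{x_0,x_k\}$ in the $k$-th block of $\ell$ rounds, for $1\le k\le n$, and it is $\{x_0\}$ afterwards. Suppose that parameters $\theta_0,\dots,\theta_n$ satisfy the following for every $k\ge1$.
\begin{enumerate}
\item[(i)] Under $\theta_0$, playing $x_k$ costs at least $c_0$.
\item[(ii)] Under $\theta_k$, each round of block $k$ in which $x_k$ is not played costs at least $c_1$.
\item[(iii)] Every feasible comparison among $x_0,\dots,x_{k-1}$ has success probabilities under $\theta_0$ and $\theta_k$ that differ by at most $1/(4T)$.
\end{enumerate}
Then every learner has expected regret at least $\min\{nc_0/2,\ell c_1/4\}$ under one of these parameters.
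\end{lemma}

\begin{proof}
Let $E_k$ be the event that $x_k$ is played. Couple the interactions under $\theta_0$ and $\theta_k$ until $x_k$ is first selected or block $k$ ends. By (iii), $|\mathbb P_{\theta_0}(E_k)-\mathbb P_{\theta_k}(E_k)|\le1/4$. If $\mathbb P_{\theta_0}(E_k)\ge1/2$ for every $k$, the expected regret under $\theta_0$ is at least $nc_0/2$. Otherwise $\mathbb P_{\theta_k}(E_k^{\mathrm c})\ge1/4$ for some $k$, and the expected regret under $\theta_k$ is at least $\ell c_1/4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ben Yahmed et al.(2026)]{benyahmed2026}
Ben Yahmed, A., Abeille, M., and Calauz\`enes, C. (2026). On the complexity of preference-based bandits. arXiv:2609.39351.

\bibitem[Bradley and Terry(1952)]{bradley1952}
Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39.

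\bibitem[Braverman and Mossel(2008)]{braverman2008}
Braverman, M. and Mossel, E. (2008). Noisy sorting without resampling. In \emph{SODA}.

\bibitem[Chen et al.(2025)]{chen2025}
Chen, M., Chen, Y., Sun, W., and Zhang, X. (2025). Avoiding $\exp(R)$ scaling in RLHF through preference-based exploration. arXiv:2502.00666.

\bibitem[Christiano et al.(2017)]{christiano2017}
Christiano, P., Leike, J., Brown, T., Martic, M., Legg, S., and Amodei, D. (2017). Deep reinforcement learning from human preferences. In \emph{NeurIPS}.

\bibitem[Coppersmith et al.(2006)]{coppersmith2006}
Coppersmith, D., Fleischer, L., and Rudra, A. (2006). Ordering by weighted number of wins gives a good ranking for weighted tournaments. In \emph{SODA}.

\bibitem[Di et al.(2025)]{di2025}
Di, Q., He, J., and Gu, Q. (2025). Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. In \emph{ICML}.

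\bibitem[Faury et al.(2020)]{faury2020}
Faury, L., Abeille, M., Calauz\`enes, C., and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. In \emph{ICML}.

\bibitem[Foster et al.(2021)]{foster2021}
Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

\bibitem[Helmbold et al.(2000)]{helmbold2000}
Helmbold, D. P., Littlestone, N., and Long, P. M. (2000). Apple tasting. \emph{Information and Computation}, 161(2).

\bibitem[Li and Yan(2025)]{li2025}
Li, G. and Yan, Y. (2025). Towards efficient online exploration for reinforcement learning with human feedback. arXiv preprint.

\bibitem[Russo and Van Roy(2013)]{russo2013}
Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}.

\bibitem[Saha(2021)]{saha2021}
Saha, A. (2021). Optimal algorithms for stochastic contextual preference bandits. In \emph{NeurIPS}.

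\bibitem[Sankagiri et al.(2025)]{sankagiri2025}
Sankagiri, S., Etesami, J., Fatemi, P., and Grossglauser, M. (2025). Recycling history: Efficient recommendations from contextual dueling bandits. arXiv preprint.

\bibitem[Wang et al.(2023)]{wang2023}
Wang, Y., Liu, Q., and Jin, C. (2023). Is RLHF more difficult than standard RL? A theoretical perspective. In \emph{NeurIPS}.

\bibitem[Xu et al.(2024)]{xu2024}
Xu, W., Wang, W., Jiang, Y., Svetozarevic, B., and Jones, C. N. (2024). Principled preferential Bayesian optimization. In \emph{ICML}.

\bibitem[Yue et al.(2012)]{yue2012}
Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. (2012). The $K$-armed dueling bandits problem. \emph{Journal of Computer and System Sciences}, 78(5).

\bibitem[Zhang et al.(2026)]{zhang2026}
Zhang, C., Li, X., Di, Q., Zhang, W., and Gu, Q. (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

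\bibitem[Zhang(2006)]{zhang2006}
Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5).

\end{thebibliography}
\end{document}
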